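\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\XX}{\mathcal X}
\newcommand{\sg}{\mathsf g}
\newcommand{\se}{\mathsf e}
\newcommand{\e}{\varepsilon}
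\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \emph{#2}}

\title[Approximate controllability without saturation]
{Approximate controllability without saturation for Navier--Stokes equations in {\rm 3D} rectangular cylinders under Lions boundary conditions, for asymmetric data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Navier--Stokes equations in a periodic cylinder with rectangular cross-section, under Lions boundary conditions and a stationary external force, are controlled through two axial shear modes. The nonlinear term vanishes on the span of these modes, so saturation yields nothing. Nevertheless, for an initial state and a force of zero mean, the states attainable at any given time are dense among the zero-mean fields if, and only if, no nontrivial axial translation and no point reflection fixes both the initial state and the force. With the constant mode added, the system is approximately controllable from every initial state if, and only if, the force has no axial period shorter than that of the cylinder.
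\end{abstract}

\maketitle

\section{Introduction}
Fix positive numbers $L_1,L_2,L_3,\nu$. In the cylinder
\[
\Omega=(0,L_1)\times(0,L_2)\times(\R/2L_3\Z)
\]
we study the controlled Navier--Stokes system with Lions boundary conditions,
\begin{gather*}
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+h=\eta,\qquad \diver u=0,\\
u\cdot\mathbf n|_{\partial\Omega}=0,\qquad (\curl u)\times\mathbf n|_{\partial\Omega}=0,\qquad u(0)=u_0.
\end{gather*}
Here $\eta$ is the control and $h$ is a given force, independent of time.

Let $H$ be the space of divergence-free fields in $L^2(\Omega,\R^3)$ tangent to the boundary, let $\Pi$ be the orthogonal projection onto $H$, and let $V=H\cap H^1$, with the $H^1$ norm. We write $A$ for the Stokes operator and
\[
B(u)=\Pi\bigl((u\cdot\nabla)u\bigr),\qquad \BB(u,w)=\Pi\bigl((u\cdot\nabla)w+(w\cdot\nabla)u\bigr).
\]
The system becomes
\begin{equation}\label{NS}
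\dot u+Au+B(u)+h=\eta,\qquad u(0)=u_0 .
\end{equation}
Throughout, $u_0\in V$ and $h\in H$, and solutions are strong: $u\in C([0,T],V)\cap L^2((0,T),\mathrm D(A))$. The mean of $u$ over $\Omega$ is denoted by $\langle u\rangle$. It is a multiple of $e_3=(0,0,1)$.

\subsection{Saturating sets and approximate controllability}
Given a finite set $\mathcal C$ of eigenfunctions of $A$, put $\GG^0=\linspan\mathcal C$ and $\GG^{j+1}=\GG^j+\linspan\BB(\mathcal C,\GG^j)$. The set is called saturating when $\bigcup_j\GG^j$ is dense in $H$.

Agrachev and Sarychev \cite{AS05,AS06} discovered that a property of this kind gives approximate controllability on the 2D torus, and Shirikyan \cite{Sh} carried the method to dimension three. On the 3D torus, Nersesyan \cite{Ne} characterized the saturating sets of wave vectors and found a saturating space of dimension $6$. Under Lions boundary conditions, Phan and Rodrigues \cite{PR} gave a saturating set of $81$ eigenfunctions for 3D rectangles, and Phan \cite{Ph} gave sets of $355$ and $260$ eigenfunctions for the cylinder $\Omega$. In these two works the control takes values in $\GG^1$. Recently Buffe, Duca, and Parada \cite{BDP} used a local saturation property to control the flow on the 3D torus with $24$ localized profiles.

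Another line of work restricts the direction of the force. Lions and Zuazua \cite{LZ} studied axial forces for the Stokes system in cylinders. Huang, Liu, and Zhuo \cite{HLZ} proved global approximate controllability of the no-slip Navier--Stokes system by a localized force of fixed direction. In both cases the amplitude of the force is an arbitrary function of $(t,x)$ on the control region.

\subsection{The main contribution}
The set in \cite{Ph} contains eigenfunctions with no counterpart in a 3D rectangle. The first three, called $Z^{(0,0,0)}$, $Z^{1,(1,0,0)}$, and $Z^{1,(0,1,0)}$ there, are
\[
Z_0=e_3,\qquad Z_1=\cos(\pi x_1/L_1)\,e_3,\qquad Z_2=\cos(\pi x_2/L_2)\,e_3 .
\]
We ask what can be controlled with these modes alone. Saturation gives no information, because $B$ vanishes on their span and so $\GG^j=\GG^0$ for all $j$. The controls are parallel to the axis and do not even depend on $x_3$.

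There is an obvious obstruction. The group $\Gamma$ of axial translations and point reflections,
\[
(\tau_su)(x)=u(x_1,x_2,x_3+s),\qquad (\rho_su)(x)=-u(L_1-x_1,L_2-x_2,s-x_3),
\]
commutes with $A$ and $B$ and fixes $Z_1$ and $Z_2$. So these two modes cannot break a symmetry shared by $u_0$ and $h$. Nor can they change the mean. We prove that there is no other obstruction, whatever the lengths, the viscosity, and the time $T>0$.
\begin{itemize}
\item Let $u_0$ and $h$ have zero mean. The states attainable at time $T$ with the two modes $Z_1,Z_2$ are dense among the zero-mean fields of $V$ if, and only if, no nontrivial element of $\Gamma$ fixes both $u_0$ and $h$ (Theorem~\ref{T:two}). The case $h=0$ is included.
\item With the three modes $Z_0,Z_1,Z_2$, the system is approximately controllable from every initial state if, and only if, no nontrivial translation $\tau_s$ fixes $h$ (Theorem~\ref{T:three}).
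\end{itemize}
To our knowledge, the earlier global results for controls spanned by finitely many eigenfunctions all rely on a saturating set.

We use the modes as bilinear controls. A strong shear, kept for a short time, applies the linearized Euler flow to the state. The core of the paper shows that the commutators of the two linearized Euler operators span a dense subspace of the compact operators on each nonzero axial harmonic. Hence any three-dimensional perturbation, however small, can be amplified and reshaped. The nonlinearity then transfers it to the other harmonics.

The short-time limits we use go back to \cite{JK,AS05}, and we treat them as in \cite{GHM,BP}. The closest Lie algebra result known to us is that of Bedrossian and Punshon-Smith \cite{BPS}, who generate $\mathfrak{sl}_N$ in Galerkin truncations on the 2D torus. Their argument starts from commutators that are diagonal in the Fourier basis. The lateral walls leave us only the cosine shears, and we use scattering theory for the Rayleigh equation instead.

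Section~\ref{S:pre} collects the short-time limits and some facts on Lie algebras. Section~\ref{S:main} states the theorems and derives them from four lemmas. These are proved in Section~\ref{S:proofs}, with the tools of Sections~\ref{S:K}--\ref{S:two}.

\section{Preliminaries}\label{S:pre}
We extend $u_j$ oddly in $x_j$, for $j=1,2$, and make all other extensions in $x_1,x_2$ even. Then \eqref{NS} is the Navier--Stokes system on a torus, restricted to fields with these parities, and $A=-\nu\Delta$. In particular, strong solutions exist locally, are unique, and are stable under small changes of $u_0$ in $V$.

For $j=1,2$ put $a_j=\pi/L_j$ and $\phi_j=\cos(a_jx_j)$, and define
\begin{equation}\label{Lj}
\LL_ju\coloneqq\BB(Z_j,u)=\phi_j\partial_3u+\phi_j'u_je_3-2\nabla\Delta^{-1}\partial_3(\phi_j'u_j).
\end{equation}
This is $\phi_j\partial_3$ plus a pseudodifferential operator of order $0$. So $\LL_j$ generates a group on $V$ which preserves smoothness and satisfies $\|e^{t\LL_j}\|\le e^{C|t|}$.

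\subsection{Approximate controllability}
\begin{definition}
Let $E\subset\mathrm D(A)$ be a finite-dimensional space. A state is \emph{$E$-attainable} from $u_0$ at time $T$ if it equals $u(T)$ for a solution of \eqref{NS} with $\eta\in L^\infty((0,T),E)$. The system is \emph{$E$-approximately controllable} in time $T$ if these states are dense in $V$ for every $u_0\in V$.
\end{definition}

Unless stated otherwise, $E=\linspan\{Z_1,Z_2\}$. We write $u\leadsto w$ if, for every $\e>0$, some state within distance $\e$ of $w$ is attainable from $u$ at some time less than $\e$. The set of such $w$ is closed, and the relation is transitive by stability.

\begin{lemma}\label{L:moves}
Let $u\in V$, $s\in\R$, and $j\in\{1,2\}$.
\begin{enumerate}
\item[(a)] We have $u\leadsto u+sZ_j$ and $u\leadsto e^{-s\LL_j}u$.
\item[(b)] Let $\zeta\in V$ be a trigonometric polynomial. For small $\delta>0$, the solution with $\eta=0$ starting at $u+\delta^{-1/2}\zeta$ exists on $[0,\delta]$. At time $\delta$ it equals $u+\delta^{-1/2}\zeta-B(\zeta)+o(1)$ in $V$.
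\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ be smooth and put $f=\dot y+Ay+B(y)-\eta$. The $H^1$ energy estimate for the difference $r$ between a solution and $y$ reads
\[
\tfrac{\mathrm d}{\mathrm dt}|r|_V^2\le C(1+|y|_{C^2})|r|_V^2+C|r|_V^6+C|h|_H^2+2|f|_V|r|_V .
\]
Take a smooth $w$ close to $u$, and use on $[0,\delta]$ the three choices
\begin{align*}
y&=w+\tfrac t\delta sZ_j,&\eta&=\tfrac s\delta Z_j;\\
y&=\tfrac s\delta Z_j+e^{-(st/\delta)\LL_j}w,&\eta&=\tfrac s\delta AZ_j;\\
y&=w+\delta^{-1/2}\zeta-\tfrac t\delta B(\zeta),&\eta&=0.
\end{align*}
In each case $\int_0^\delta|f|_V\to0$ as $\delta\to0$, and $\limsup\int_0^\delta|y|_{C^2}$ is bounded independently of $w$. So the solution starting at $y(0)+u-w$ exists on $[0,\delta]$, and $\limsup|r(\delta)|_V\le C|u-w|_V$. Letting $w\to u$, we obtain (b) and the first relation in (a). For the second relation, add $\frac s\delta Z_j$, use the second choice, and subtract $\frac s\delta Z_j$.
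\end{proof}

\subsection{Axial harmonics and symmetries}
Write $u=\sum_{k\in\Z}u^{[k]}$, where $u^{[k]}$ depends on $x_3$ through the factor $e^{i\kappa_kx_3}$, with $\kappa_k=k\pi/L_3$. Let $V_k$ be the space of such harmonics, and put $\tilde u=u-u^{[0]}$. For $k\ne0$ and $\kappa=\kappa_k$ we have
\begin{equation}\label{harm}
u^{[k]}=\bigl(v,\,i\kappa^{-1}\diver v\bigr)e^{i\kappa x_3},\qquad v=(v_1,v_2)(x_1,x_2).
\end{equation}
This identifies $V_k$ with the complex Hilbert space $\XX=\{v\in H^1\mid\diver v\in H^1\}$. All planar fields live on the 2D torus and have the parities fixed above. By \eqref{Lj}, $\LL_j$ acts on $V_k$ as $i\kappa T_j$, where
\begin{equation}\label{Tj}
T_jv=\phi_jv+2\nabla R(\phi_j'v_j),\qquad R=(\kappa^2-\Delta)^{-1}.
\end{equation}
The operators $T_j$ are bounded on $\XX$. On $V_0$ the operators $\LL_j$ are bounded and all products $\LL_i\LL_j$ vanish.

The map $w\mapsto\overline{\rho_0w}$ is a conjugation on $V_k$, and it commutes with $\LL_j$ and $\BB$. Let $V_k^\R$ be its fixed space. A continuous complex-linear functional $\ell$ on $V_k$ is called \emph{real} if it is real on $V_k^\R$. For $k\neq0$ put
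\[
\Lambda_k(u)=\{\ell(u^{[k]})\mid \ell\text{ real}\}.
\]
This real subspace of $\C$ is $\{0\}$ if $u^{[k]}=0$, is $\R\alpha$ if $0\ne u^{[k]}\in\alpha V_k^\R$, and is $\C$ otherwise. We have $\Lambda_{-k}=\overline{\Lambda_k}$, and
\begin{equation}\label{refl}
\rho_s\tilde u=\tilde u\quad\Longleftrightarrow\quad\Lambda_k(u)\subset\R e^{-i\kappa_ks/2}\ \text{ for all }k\ne0 .
\end{equation}

\begin{definition}
A field $u$ is \emph{primitive} if no nontrivial translation fixes it. It is \emph{asymmetric} if no nontrivial element of $\Gamma$ fixes $\tilde u$.
\end{definition}
Both properties hold on dense subsets of $V$. Both are open, because $\Gamma$ is compact and every nontrivial group of translations contains some $\tau_s$ with $2L_3/3\le s\le4L_3/3$. If $u$ is primitive, at most one reflection fixes $\tilde u$.

\subsection{Lie algebras of compact operators}
We will use the classification of irreducible finitary Lie algebras.

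\begin{theorem}[Baranov and Strade \cite{BS}]\label{T:BS}
Let $M$ be an infinite-dimensional complex vector space. Let $\mathfrak f$ be a Lie algebra of finite-rank operators on $M$ whose only invariant subspaces are $\{0\}$ and $M$. Then one of the following holds.
\begin{enumerate}
\item[(i)] For some subspace $M'$ of the algebraic dual, $\mathfrak f$ is $M\otimes M'$ or its traceless part.
\item[(ii)] For some nondegenerate symmetric or skew-symmetric bilinear form $\beta$ on $M$, $\mathfrak f$ consists of all finite-rank operators that are skew with respect to $\beta$.
\end{enumerate}
\end{theorem}

Let $\KK$ denote the compact operators on an infinite-dimensional complex Hilbert space. The device in (a) below is familiar from the theory of Lie algebras of compact operators; see \cite{ST}.

\begin{lemma}\label{L:comp}
{\rm(a)} Let $X\in\KK$, and let $P_\alpha$ be the Riesz projections of its nonzero eigenvalues. Let $\mu$ be one of these eigenvalues and let $Y$ be bounded. Then the closed span of $\{(\ad X)^nY\mid n\ge1\}$ contains a finite linear combination $F$ of operators $P_\alpha Y$, $YP_\alpha$, $P_\alpha YP_{\alpha'}$ such that $[P_\mu,F]=[P_\mu,Y]$.

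{\rm(b)} The only nonzero closed Lie ideal of $\KK$ is $\KK$.
\end{lemma}
\begin{proof}
(a) The spectrum $\sigma(X)-\sigma(X)$ of $\ad X$ is countable. Choose a positive $\e<\operatorname{dist}(\mu,\sigma(X)\setminus\{\mu\})$ such that the circle $|z|=\e$ misses it. Let $\chi$ be the indicator function of $|z|>\e$ and let $F=\chi(\ad X)Y$. By Runge's theorem $F$ lies in the stated span. With $P=\sum_{|\alpha|\ge\e/3}P_\alpha$ we have
\[
P_\alpha F=P_\alpha Y\chi(\alpha-X),\quad FP_\alpha=\chi(\alpha-X)YP_\alpha,\quad(1-P)F(1-P)=0 .
\]
Each $\chi(\alpha-X)$ is a finite combination of $1$ and the $P_{\alpha'}$, and $\chi(\mu-X)=1-P_\mu$. This gives (a).

(b) Let $X\ne0$ be in the ideal. Choose $N=v\otimes\ell$ with $\ell(v)=0\ne\ell(Xv)$. Then $[N,[N,X]]=-2\ell(Xv)N$. Conjugating $N$ by exponentials of finite-rank operators gives all nilpotents of rank one, and their span is dense in $\KK$.
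\end{proof}

\section{Controllability by shear modes in the cylinder}\label{S:main}
\subsection{The main theorems}
Consider the following condition on the data:
\begin{equation}\label{cond}
\text{no nontrivial element of $\Gamma$ fixes both $u_0-\langle u_0\rangle$ and $h-\langle h\rangle$.}
\end{equation}

\begin{theorem}\label{T:two}
Let $u_0\in V$, $h\in H$, $T>0$, and $E=\linspan\{Z_1,Z_2\}$. If \eqref{cond} holds, the states $E$-attainable from $u_0$ at time $T$ are dense in
\[
\{w\in V\mid\langle w\rangle=\langle u_0\rangle-T\langle h\rangle\}.
\]
When $\langle u_0\rangle=\langle h\rangle=0$, condition \eqref{cond} is also necessary.
\end{theorem}

\begin{theorem}\label{T:three}
Let $h\in H$, $T>0$, and $E=\linspan\{Z_0,Z_1,Z_2\}$. System \eqref{NS} is $E$-approximately controllable in time $T$ if, and only if, $h$ is primitive.
\end{theorem}

The proofs rest on four lemmas. Each is used in the proof of the next.

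\begin{lemma}\label{L:A}
For every $\kappa>0$, the iterated commutators of $T_1$ and $T_2$ span a dense subspace of $\KK(\XX)$.
\end{lemma}

\begin{lemma}\label{L:B}
If $w^{[0]}=u^{[0]}$ and $\Lambda_k(w)\subset\Lambda_k(u)$ for all $k\ne0$, then $u\leadsto w$.
\end{lemma}

\begin{lemma}\label{L:C}
If $u$ is asymmetric and $\langle w\rangle=\langle u\rangle$, then $u\leadsto w$.
\end{lemma}

\begin{lemma}\label{L:D}
If \eqref{cond} holds and $T>0$, then an asymmetric state is attainable from $u_0$ at some time less than $T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:two}]
Necessity follows from uniqueness: an element of $\Gamma$ that fixes $u_0$ and $h$ fixes every solution.

For sufficiency it is enough to approximate an asymmetric target $w$. Every solution has at time $t$ the same mean as $w(t)=w+(T-t)\langle h\rangle$. Take $\e>0$ so small that all fields within $\e$ of $w$, hence all fields within $\e$ of any $w(t)$, are asymmetric. By compactness and stability there are $\e',\delta>0$ with the following property. If $t_0\in[0,T]$ and $|u(t_0)-w(t_0)|_V<\e'$, then the solution with $\eta=0$ satisfies $|u(t)-w(t)|_V<\e$ on $[t_0,t_0+\delta]$.

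By Lemma~\ref{L:D} we reach an asymmetric state before time $T$. By Lemma~\ref{L:C} we then obtain $|u(t_0)-w(t_0)|_V<\e'$ at a slightly later time $t_0<T$. We set $\eta=0$ until time $\min\{t_0+\delta,T\}$. If $T$ has not been reached, the state is again asymmetric and we repeat. After finitely many rounds $|u(T)-w|_V<\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:three}]
A translation that fixes $h$ fixes every solution with $u_0=0$. This proves necessity.

Let $h$ be primitive. Then the only nontrivial element of $\Gamma$ that can fix $h-\langle h\rangle$ is a single reflection $\rho_s$. Apply the control $\eta=\langle h\rangle+e_3$, so that $\langle u(t)\rangle=\langle u_0\rangle+te_3$. Suppose that such a $\rho_s$ fixes $u(t)-\langle u(t)\rangle$ for all small $t$. The part of \eqref{NS} that is odd under $\rho_s$ then gives $\langle u_3(t)\rangle\partial_3u=0$. So $u$, and therefore $h$, is independent of $x_3$, a contradiction.

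Thus $(u(t_1),h)$ satisfies \eqref{cond} for some $t_1<T$. On $(t_1,T)$ we use a constant multiple $ce_3$ of $Z_0$ to produce the desired final mean, and apply Theorem~\ref{T:two} with the force $h-ce_3$.
\end{proof}

\subsection{The expression for \texorpdfstring{$[T_1,T_2]$}{[T1,T2]}}\label{S:K}
Fix $\kappa>0$ until the end of the proof of Lemma~\ref{L:A}. Let $\cA$ be the unital complex algebra generated by $T_1,T_2$. Let $\PP$ be the space of planar fields that are trigonometric polynomials, and $\DD$ the space of those whose Fourier coefficients decay faster than any exponential. We pair fields by $\langle v,\xi\rangle=\int v\cdot\xi$, without conjugation, and write $X^t$ for transposes.

For $p=R(\phi_j'v_j)$ we have $2\phi_i'\partial_ip=\phi_i\phi_j'v_j-\phi_i''p-R^{-1}(\phi_ip)$. Inserting this in $T_iT_jv$, we find that $K\coloneqq[T_1,T_2]$ is given by
\begin{equation}\label{K}
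\begin{gathered}
Kv=(\phi_1'p_1,\phi_2'p_2)+\nabla R(\phi_1''p_1+\phi_2''p_2),\\
p_1=-2R(\phi_2'v_2),\qquad p_2=2R(\phi_1'v_1).
\end{gathered}
\end{equation}
So $K$ and $K^t$ gain two derivatives, and $K$ is compact on $\XX$.

\begin{lemma}\label{L:K}
{\rm(a)} $K$ is injective on $H^1$.

{\rm(b)} $K$ has a nonzero eigenvalue. The Riesz projections of all its nonzero eigenvalues belong to $\DD\otimes\DD$.

{\rm(c)} If $\xi\ne0$ is a distribution, then $\cA^t\xi$ contains a nonzero element of $H^4$.
\end{lemma}
\begin{proof}
(a) Let $Kv=0$, with $v$ real-valued, and put $r=R(\phi_1''p_1+\phi_2''p_2)\in C^2$. Then $\partial_jr=-\phi_j'p_j$, and so $\kappa^2r=-\sum_j\phi_j'\partial_jp_j$. At a maximum point of $r$, for each $j$, either $\phi_j'=0$, or else $p_j=0$ and $-\phi_j'\partial_jp_j=\partial_j^2r\le0$. Hence $r\le0$, and likewise $r\ge0$. It follows that $p_1=p_2=0$ and $v=0$.

(b) Put $D(\omega)=\kappa^2+|\omega|^2$ for $\omega\in a_1\Z\times a_2\Z$. By \eqref{K}, $K$ sends the frequency $\omega$ to the frequencies $\omega'=\omega+(\alpha,\beta)$, with $\alpha=\pm a_1$ and $\beta=\pm a_2$, through the matrix
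\[
K(\omega',\omega)=\frac{\alpha\beta}{2D(\omega')}
\begin{pmatrix}
\dfrac{\beta\omega_1'}{D(\omega_1',\omega_2)}&\dfrac{D(\omega')-\alpha\omega_1'}{D(\omega_1,\omega_2')}\\[3mm]
-\dfrac{D(\omega')-\beta\omega_2'}{D(\omega_1',\omega_2)}&-\dfrac{\alpha\omega_2'}{D(\omega_1,\omega_2')}
\end{pmatrix}.
\]
On the lattice, $\omega_j\omega_j'\ge0$ and $a_j|\omega_j|<D(\omega)$. Therefore $K_{ij}(\omega',\omega)K_{ji}(\omega,\omega')\le0$, with strict inequality if $i\ne j$.

On fields with our parities, take as coordinates the $\hat v_j(\omega)$ with $\omega_1,\omega_2\ge0$ and $\omega_j>0$. This only deletes some rows and columns, and doubles the rows with $\omega'$ on an axis. Since $K$ is Hilbert--Schmidt on $L^2$, we get $\operatorname{tr}K^2<0$. By Lidskii's theorem $K$ has a nonzero eigenvalue.

The matrix is banded and its entries tend to zero. So $K$ and $K^t$ are compact on each space $\ell^2(e^{s|\omega|})$, $s\in\R$. These spaces and $\XX$ are densely nested, so the nonzero eigenvalues and root spaces are the same in all of them. Hence the root vectors of $K$ and $K^t$ lie in $\DD$.

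(c) It suffices to prove that $\cA K\PP$ spans $\PP$. Indeed, then $K^t\cA^t\xi\ne\{0\}$ for every $\xi\neq0$, and we can gain two derivatives as often as needed.

Put $D_{mn}=D(a_1m,a_2n)$. Notice that
\begin{equation}\label{squire}
T_2(v_1,0)=(\phi_2v_1,0),\qquad T_1(0,v_2)=(0,\phi_1v_2).
\end{equation}
Moreover, $T_1$ raises the degree of $(v_1(x_1),0)$ by exactly one, because $D_{m0}>a_1^2$ for $m\ge1$. Hence $\PP$ is generated over $\cA$ by $(\sin a_1x_1,0)$ and $(0,\sin a_2x_2)$. The quotient of $\PP$ by the span of $\cA K\PP$ is thus a finitely generated module over a commutative polynomial ring. If it is not zero, it has a one-dimensional quotient. So there is a linear functional $\ell\ne0$ on $\PP$ with $\ell T_j=\lambda_j\ell$ for $j=1,2$. We show that this is impossible.

Let $t_m$ and $s_n$ be the values of the Chebyshev polynomials at $\lambda_1$ and $\lambda_2$. Put
\begin{gather*}
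\alpha_m=\ell(\sin ma_1x_1,0),\qquad\beta_n=\ell(0,\sin na_2x_2),\\
r_{mn}=-\ell\bigl(\nabla R(\cos ma_1x_1\cos na_2x_2)\bigr).
\end{gather*}
By \eqref{squire}, $D_{mn}r_{mn}=a_1ms_n\alpha_m+a_2nt_m\beta_n$. Testing $\ell T_1=\lambda_1\ell$ on the field $(\sin ma_1x_1\cos na_2x_2,0)$ gives, for $m\ge1$,
\[
\bigl(\tfrac12(\alpha_{m+1}+\alpha_{m-1})-\lambda_1\alpha_m\bigr)s_n=a_1(r_{m+1,n}-r_{m-1,n}).
\]
For $n=0$ this is the recurrence
\begin{equation}\label{rec}
2\lambda_1D_{m0}b_m=(D_{m0}-a_1^2)(b_{m+1}+b_{m-1}),\qquad b_m=\alpha_m/D_{m0}.
\end{equation}
Comparing a general $n$ with $n=0$ gives $r_{mn}=s_nr_{m0}+r_{0n}$ for even $m$, that is,
\begin{equation}\label{even}
a_2^2n^2s_n\,r_{m0}+\bigl(a_1^2m^2+(1-t_m)D_{0n}\bigr)r_{0n}=0\qquad(m\text{ even}).
\end{equation}
Both relations have mirror versions, with the two variables exchanged.

One of the sequences $\alpha,\beta$ is nonzero, say $\beta$. By the mirror of \eqref{rec}, infinitely many $r_{0n}$ are nonzero. Using \eqref{even} for two such $n$, we see that $(4,16)$ and $(1-t_2,1-t_4)$ are multiples of $(r_{20},r_{40})$. Thus $r_{20}\ne0$ and $1-t_4=4(1-t_2)$. Since $t_4=2t_2^2-1$, this forces $t_2=1$. As $\alpha\ne0$, the mirror argument gives $s_2=1$, that is, $\lambda_2=\pm1$. Now \eqref{even} with $m=2$ gives $\beta_n/D_{0n}=cn\lambda_2^n$, with $c\ne0$. This violates the mirror of \eqref{rec}, because $a_2\neq0$.
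\end{proof}

\subsection{The resolvent of \texorpdfstring{$T_1$}{T1}}
We use the classical Rayleigh--Squire splitting. In the variables $q=R^{-1}v_1$ and $g=v_2$,
\[
T_1(q,g)=(Jq,\ \phi_1g+Qq),\qquad J=\phi_1(1-a_1^2R),\quad Q=2\partial_2R\phi_1'R .
\]
In this subsection we work in the space $\mathcal Y=\{v\mid q,g\in L^2\}$. The variables dual to $(q,g)$ are $(R\xi_1,\xi_2)$. If $v,\xi\in H^4$, all four have summable Fourier coefficients.

The operator $T_1$ preserves the frequency $a_2n$ in $x_2$. Fix $n$, and let $q_m$ and $g_m$ be the sine and cosine coefficients in $x_1$. Then
\[
(Jq)_m=\tfrac12(d_{m-1}q_{m-1}+d_{m+1}q_{m+1}),\qquad d_m=1-a_1^2/D_{mn},\qquad q_0=0.
\]
For $m\ge1$ we have $\kappa^2/(\kappa^2+a_1^2)\le d_m<1$. So $J$ is a Jacobi operator, self-adjoint for the weights $d_m$, with numerical range inside $(-1,1)$. Hence $T_1$ has spectrum $[-1,1]$ on $\mathcal Y$.

Let $\OO=\{z\in\C\setminus\R\mid|z|\le1\}$, $\bS=\{z\in\OO\mid|z|=1\}$, and $\lambda=\frac12(z+z^{-1})$. The estimates below are uniform in $n$ and locally uniform in $z\in\OO$. Since $d_m^{-1}-1\le Cm^{-2}$, the usual Volterra iteration (see \cite{Te}) gives solutions $r_m$ and $f_m$ of
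\[
y_{m+1}+y_{m-1}=2\lambda y_m/d_m\qquad(m\ge1)
\]
that are continuous on $\OO$, holomorphic in its interior, and satisfy
\[
r_0=0,\quad r_1=1,\quad|r_m|\le C|z|^{-m},\qquad|f_m|\le C|z|^m,\quad z^{-m}f_m\to1 .
\]
We have $f_0\ne0$. For $|z|<1$ this holds because $J$ has no nonreal eigenvalue. On $\bS$ it follows from the Wronskian $f_1\bar f_0-\bar f_1f_0=z-\bar z$. Also $f_0\to1$ as $|n|\to\infty$. By the spectral theorem for Jacobi operators,
\begin{equation}\label{complete}
c\in\ell^1\ \text{ and }\ \textstyle\sum_{l\ge1}c_lr_l=0\ \text{ for all }\lambda\in(-1,1)\quad\Longrightarrow\quad c=0 .
\end{equation}

The kernel of $(J-\lambda)^{-1}$, and the kernel of $(\phi_1-\lambda)^{-1}$ on even sequences, are
\[
-\frac{2\,r_{\min(m,l)}f_{\max(m,l)}}{d_mf_0}\quad(m,l\ge1),\qquad\frac{2z^{|m-l|}}{z-z^{-1}}\quad(m,l\in\Z).
\]
The matrix of $Q$ is banded, with entries $O((1+m)^{-2})$. Therefore the kernel $G_{ml}$ of $G_z\coloneqq(T_1-\lambda)^{-1}$ extends continuously to $\OO$ and satisfies
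\begin{equation}\label{green}
|G_{ml}|\le C|z|^{|m-l|}.
\end{equation}
By dominated convergence, $z^{-m}G_{ml}$ and $z^{-m}G_{lm}$ converge as $m\to\infty$, locally uniformly on $\OO$. For $v,\xi\in H^4$ we may thus define two functions of $x_2$,
\[
\sg_z[v]=\lim_{m\to\infty}z^{-m}\bigl((G_zv)_2\bigr)_m,\qquad
\se_z[\xi]=\lim_{m\to\infty}z^{-m}\bigl(R(G_z^t\xi)_1\bigr)_m .
\]
They are continuous in $(z,x_2)\in\OO\times\R$. The first is odd in $x_2$ and the second is even.

When its argument lies in $\DD$, each of them is entire in $x_2$ and holomorphic in the interior of $\OO$, by \eqref{green}. Let $\bS^\pm$ be the two arcs of $\bS$. Boundary uniqueness gives:
\begin{equation}\label{unique}
\parbox{0.8\textwidth}{for an argument in $\DD$, each of $\sg$, $\se$ either vanishes identically on $\bS^\pm\times\R$ or is nonzero on a dense subset of it.}
\end{equation}
Let $\XX_0$ be the space of fields $(v_1(x_1),0)$.

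\begin{lemma}\label{L:scat}
Let $v,\xi\in H^4$ and $z\in\bS$.

{\rm(a)} There is $c\ne0$, depending only on $L_1$, such that for $N\ge0$ and $Y\in\{T_2^NK,\,KT_2^N\}$,
\[
\lim_{t\uparrow1}(1-t^2)\langle G_{t\bar z}YG_{tz}v,\xi\rangle=c\,(z-\bar z)\int\phi_2^N\phi_2'\,\sg_z[v]\,\se_{\bar z}[\xi]\,\mathrm dx_2 .
\]

{\rm(b)} For $n\ne0$, the $n$-th Fourier coefficients of $\sg_z[v]$ and $\sg_{\bar z}[v]$ are linearly independent functionals of $v$. If $\sg_z[v]=0$ for all $z\in\bS$, then $v\in\XX_0$.

{\rm(c)} Take $f_0$ with $n=0$. Then $f_0(z)\int\se_z[\xi]\,\mathrm dx_2$ is unchanged when $z$ is replaced by $\bar z$. It vanishes for all $z\in\bS$ only if $\xi$ annihilates $\XX_0$.
\end{lemma}
\begin{proof}
(a) By \eqref{Tj} and \eqref{K}, $Y$ acts on $\mathcal Y$ as $(q,g)\mapsto(-2\phi_2^N\phi_1'\phi_2'g,0)$ plus a compact operator. By \eqref{green}, the operators $(1-t^2)^{1/2}G_{tz}$ and their transposes are bounded from $\ell^1$ to $\ell^2$, uniformly as $t\uparrow1$. So we may assume $v,\xi\in\PP$. The vector $(1-t^2)^{1/2}G_{tz}v$ tends weakly to zero, so the compact part does not contribute. Finally $(\phi_1'g)_m=\frac{a_1}2(g_{m+1}-g_{m-1})$ and $(1-t^2)\sum_mt^{2m}\to1$, which gives the formula.

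(b) Let $x_*\in(0,L_1)$ satisfy $\phi_1(x_*)=\lambda$, and let $q^z$ be the $q$-variable of $G_zv$. From the kernels and the Wronskian,
\[
\sg_z[v]=\frac4{z-\bar z}(g-Qq^z)(x_*,\cdot),\qquad
q_m^z-q_m^{\bar z}=-\frac{2(z-\bar z)}{|f_0|^2}\,\frac{r_m}{d_m}\sum_lr_lq_l .
\]
Fix $n\ne0$ and put $\gamma^2=D_{0n}$. The $n$-th coefficient of $\sg_z[v]+\sg_{\bar z}[v]$ is then a nonzero multiple of $p(x_*)\sum_lr_lq_l$, where
\[
\psi=\sum_{m\ge1}\frac{r_m\sin ma_1x_1}{d_mD_{mn}},\qquad p=2\gamma^2(\gamma^2-\partial_1^2)^{-1}(\phi_1'\psi)\in C^2 .
\]
In view of \eqref{complete}, both claims follow once we show that $p(x_*)\ne0$.

The function $\psi$ is real, continuous, and nonzero. With $U=\phi_1-\lambda$ it solves the Rayleigh equation $U(\psi''-\gamma^2\psi)=U''\psi$ in distributions. This gives $p=U'\psi-U\psi'$ and $p'=-\gamma^2U\psi$. Away from $x_*$ we obtain the classical identity
\[
(p\psi/U)'=-\gamma^2\psi^2-p^2/U^2 .
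\]
We always have $p'(x_*)=0$. If also $p(x_*)=0$, then $p\psi/U$ tends to zero at $0$, at $x_*$, and at $L_1$. This forces $\psi=0$, a contradiction.

(c) For $n=0$ we have $Q=0$. The quantity is therefore a fixed nonzero multiple of $\sum_lr_l(R\xi_1)_l/d_l$, taken at $n=0$. This depends on $z$ only through $\lambda$, and \eqref{complete} applies.
\end{proof}

\subsection{Two consequences}\label{S:two}
The functions $\phi_2^N\phi_2'$ span the odd trigonometric polynomials. So the limits in Lemma~\ref{L:scat}(a) determine the product $\sg_z[v]\se_{\bar z}[\xi]$. Notice also that, for $|z|<1$, $G_z$ is a norm limit on $\mathcal Y$ of polynomials in $T_1$.

\begin{lemma}\label{L:cyc}
Let $v\ne0$ and $\xi\ne0$. Assume that $v\in\DD$ and $\xi$ is a distribution, or that $v\in H^1$ and $\xi\in\DD$. Then $\langle\cA v,\xi\rangle\ne\{0\}$. Moreover, the only closed $\cA$-invariant subspaces of $\XX$ are $\{0\}$ and $\XX$.
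\end{lemma}
\begin{proof}
Suppose that $\langle\cA v,\xi\rangle=\{0\}$. By Lemma~\ref{L:K}(a),(c) we may assume $v,\xi\in H^4$. Then $\sg_z[w]\se_{\bar z}[\theta]=0$ for all $w\in\cA v$, $\theta\in\cA^t\xi$, and $z\in\bS$.

Some $\theta\in\cA^t\xi$ does not annihilate $\XX_0$. Otherwise, by \eqref{squire}, every element of $\cA^t\xi$ would have zero first component. Then $0=(T_1^t\xi)_1=-2\phi_1'R\partial_2\xi_2$, and so $\xi=0$. For this $\theta$, the function $\se[\theta]$ does not vanish identically over either arc, by Lemma~\ref{L:scat}(c). From \eqref{unique} we get $\sg_z[w]=0$ for all $z\in\bS$ and $w\in\cA v$. By Lemma~\ref{L:scat}(b), both $v$ and $T_2v=\phi_2v$ lie in $\XX_0$. Hence $v=0$, a contradiction.

For the last claim we argue as in Norton's irreducibility test. Let $M$ be closed and invariant, and let $P_\mu$ be a projection from Lemma~\ref{L:K}(b). Then $P_\mu M\subset M$. If $P_\mu M\ne\{0\}$, then $M$ contains a nonzero element of $\DD$, so $M=\XX$. Otherwise $M$ is annihilated by the range of $P_\mu^t$, which lies in $\DD$, so $M=\{0\}$.
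\end{proof}

\begin{lemma}\label{L:form}
Let $M\subset\DD$ be an $\cA$-invariant subspace and $\epsilon=\pm1$. Let $S\colon M\to\DD$ be linear, with $ST_j=T_j^tS$ for $j=1,2$ and $\langle v,Sw\rangle=\epsilon\langle w,Sv\rangle$. Then $S=0$.
\end{lemma}
\begin{proof}
If $X$ is a word in $T_1,T_2$ and $X^{\rm rev}$ is the reversed word, then $\langle Xv,Sw\rangle=\epsilon\langle X^{\rm rev}w,Sv\rangle$. Reversal changes $K$ into $-K$. Hence
\[
\langle G_{t\bar z}T_2^NKG_{tz}v,Sw\rangle=-\epsilon\langle G_{tz}KT_2^NG_{t\bar z}w,Sv\rangle ,
\]
and Lemma~\ref{L:scat}(a) gives
\[
\sg_z[v]\,\se_{\bar z}[Sw]=\epsilon\,\sg_{\bar z}[w]\,\se_z[Sv]\qquad(v,w\in M,\ z\in\bS).
\]
Suppose $S\ne0$. By Lemma~\ref{L:cyc}, the $\cA^t$-invariant space $SM$ does not annihilate $\XX_0$. So we can fix $z\in\bS$ such that $\se_z[Sv]\ne0$ for some $v$. By Lemmas~\ref{L:scat}(b) and~\ref{L:cyc}, neither $\sg_z$ nor $\sg_{\bar z}$ vanishes on $M$. Thus there is an odd, periodic, meromorphic function $b\ne0$ of $x_2$ such that
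\[
\se_z[Sv]=b\,\sg_z[v],\qquad\se_{\bar z}[Sv]=\epsilon b\,\sg_{\bar z}[v]\qquad\text{for all }v\in M .
\]
Let $b_+$ be the distribution $b(\cdot+i0)$. By Lemma~\ref{L:scat}(c), the functional
\[
\xi(v)=\bigl\langle b_+,\ f_0(z)\sg_z[v]-\epsilon f_0(\bar z)\sg_{\bar z}[v]\bigr\rangle
\]
vanishes on $M$. It is a distribution, by \eqref{green}. The odd part of $b_+$ is nonzero, since it equals $b$ away from the poles. So $\xi\ne0$ by Lemma~\ref{L:scat}(b). This contradicts Lemma~\ref{L:cyc}.
\end{proof}

\subsection{Proofs of Lemmas \ref{L:A}--\ref{L:D}}\label{S:proofs}

\subsubsection{Proof of Lemma~\ref{L:A}}
Let $\mathfrak h\subset\KK(\XX)$ be the closed span of the iterated commutators. Put $\mathfrak f=\mathfrak h\cap(\DD\otimes\DD)$, and let $\FF$ be the associative algebra, without unit, generated by $\mathfrak f$. All three are stable under $\ad T_j$ and under conjugation by $e^{tT_j}$. By Lemma~\ref{L:cyc}, a projection $P_\mu$ of $K$ fails to commute with some $T_j$. So Lemma~\ref{L:comp}(a), with $X=K$ and $Y=T_j$, shows that $\mathfrak f\ne\{0\}$.

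\step{1}{An idempotent of minimal rank.}
Let $F\in\FF$ have minimal nonzero rank. By Lemma~\ref{L:cyc}, $F\cA F\ne\{0\}$. Hence, for a long enough alternating product $U=e^{t_1T_1}e^{t_2T_2}e^{t_3T_1}\cdots$, neither of the analytic functions $FUF$ and $FU^{-1}F$ of $(t_1,t_2,\dots)$ vanishes identically. Fix $U$ for which both are nonzero, and put $F_1=UFU^{-1}\in\FF$.

The products $FF_1$ and $F_1F$ are nonzero, so they have the rank of $F$. Thus $FF_1$ is invertible on its range, which is the range $W$ of $F$. A polynomial in $FF_1$ is then an idempotent $P\in\FF$ with range $W$. By minimality,
\[
P\FF P=\C P .
\]

\step{2}{This idempotent has rank one.}
For $X$ in the Lie algebra generated by $T_1,T_2$, put $\hat X=PXP$. For $F\in\FF P$,
\begin{equation}\label{delta}
\delta_XF\coloneqq XF-F\hat X=[X,F]P\in\FF P .
\end{equation}
In the same way $FX-\hat XF\in P\FF$ for $F\in P\FF$. So the common kernel of $P\FF$ is $\cA$-invariant, and therefore $P\FF$ separates the points of $\XX$.

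Let $W_1\subset W$ be a nonzero subspace invariant under $\hat T_1,\hat T_2$. By \eqref{delta}, the span of $\FF W_1$ is $\cA$-invariant, hence dense. Applying $P$ gives $W_1=W$. This also shows that the span of $\FF W$ is dense, so $\FF P$ has infinite dimension.

Next, $PXYP-\hat X\hat Y=P\delta_X\delta_YP\in\C P$. So $X\mapsto\hat X$ is a Lie homomorphism modulo scalars, onto an irreducible subalgebra of $\mathfrak{sl}(W)$. Suppose $\dim W>1$. This subalgebra is then semisimple and nonzero. Hence there is a combination $X$ of commutators such that $\hat X$ is diagonalizable on $W$, with at least two distinct eigenvalues $\mu_i$. The operator $X$ is compact.

Let $\mathcal N$ be the closure of $\FF P$ in $\operatorname{Hom}(W,\XX)$. Every nonzero $F\in\mathcal N$ is injective, because $P\FF F$ is a nonzero subspace of $\C P$. On $\operatorname{Hom}(W,\XX)$, the operator $\delta_X$ is a direct sum of operators $X-\mu_i$. Its spectrum is countable, so its Riesz projections preserve $\mathcal N$. Let $\Pi_i$ be the one for a small disc around $-\mu_i$.

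Evaluation at an eigenvector of $\hat X$ with eigenvalue different from $\mu_i$ maps $\Pi_i\mathcal N$ injectively into a finite-dimensional spectral subspace of $X$. Moreover $1-\sum_i\Pi_i$ has finite rank. So $\mathcal N$ has finite dimension, a contradiction. Therefore $\dim W=1$.

\step{3}{Classification.}
Let $M\subset\DD$ be the span of $\FF\XX$. It is dense and $\cA$-invariant. For $v\ne0$ we have $P\FF v=W$, so $\FF v$ is dense. Then $F\FF v=F\XX$ for each $F\in\FF$, and $\FF v=M$. Thus Theorem~\ref{T:BS} applies to $\mathfrak f$ acting on $M$.

Suppose that case (ii) holds. The algebra $\mathfrak f$ is spanned by the operators $v\otimes\beta(\cdot,w)\mp w\otimes\beta(\cdot,v)$. So each functional $\beta(\cdot,w)$ belongs to $\DD$. Every $\mathfrak f$-invariant bilinear form on $M$ is a multiple of $\beta$, as one sees on nondegenerate subspaces of finite dimension. Since $T_j$ normalizes $\mathfrak f$, there are constants $c_j$ with
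\[
\beta(T_jv,w)+\beta(v,T_jw)=c_j\beta(v,w).
\]
Let $(\sigma v)(x_1,x_2)=v(x_1+L_1,x_2+L_2)$. Then $\sigma^2=1$ and $\sigma T_j\sigma=-T_j$. So $\sigma$ normalizes $\mathfrak f$, and $\beta(\sigma v,\sigma w)=\pm\beta(v,w)$. It follows that $c_j=-c_j=0$. Now $\langle v,Sw\rangle=\beta(v,\sigma w)$ defines a map $S\neq0$ as in Lemma~\ref{L:form}, which is impossible.

So case (i) holds. Then $M'\subset\DD$, and $M'$ separates the points of $\XX$ because $P\FF$ does. Both $M\subset\XX$ and $M'\subset\XX'$ are dense. The traceless part of $M\otimes M'$ is therefore dense in $\KK(\XX)$. \qed

\subsubsection{Proof of Lemma~\ref{L:B}}
We must act on one harmonic without disturbing the others.

\step{1}{Commutators are admissible.}
Consider operators $X=\alpha_1\LL_1+\alpha_2\LL_2+X_0$ on $V$, where $\alpha_j\in\R$ and $X_0$ is bounded and commutes with translations. Each is bounded on every $V_k$ and satisfies $\|e^{tX}\|\le e^{C|t|}$. Let $\mathfrak m$ be the set of those $X$ for which $u\leadsto e^{tX}u$ for all $u\in V$ and $t\in\R$.

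Trotter products of such operators are uniformly bounded and converge on each $V_k$, so they converge strongly. Hence $\mathfrak m$ is a vector space. It contains $\LL_1$ and $\LL_2$, by Lemma~\ref{L:moves}. If $X\in\mathfrak m$ and $[\LL_j,X]$ is bounded, then the operators
\[
\frac{e^{s\LL_j}Xe^{-s\LL_j}-X}s=\frac1s\int_0^se^{t\LL_j}[\LL_j,X]e^{-t\LL_j}\,\mathrm dt
\]
belong to $\mathfrak m$. As $s\to0$ they stay bounded and converge to $[\LL_j,X]$ on each $V_k$. So $[\LL_j,X]\in\mathfrak m$.

The scalar operators $\phi_1\partial_3$ and $\phi_2\partial_3$ commute. By \eqref{Lj}, all iterated commutators of $\LL_1,\LL_2$ are thus pseudodifferential operators of order $0$. They are bounded, and so they belong to $\mathfrak m$.

Let $\mathfrak g$ consist of the bounded elements of $\mathfrak m$ that commute with $\Gamma$, vanish on $V_0$, and are compact on each $V_k$. By the product formula for commutators, $\mathfrak g$ is a closed real Lie algebra. It contains the iterated commutators and is stable under conjugation by $e^{t\LL_1}$.

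On $\bigoplus_{k\ge1}V_k$ consider the closed complex Lie algebra $\mathfrak G=\mathfrak g+i\mathfrak g$. Its elements are block diagonal. By Lemma~\ref{L:A}, their $k$-th blocks are dense in $\KK(V_k)$. By Lemma~\ref{L:comp}(b),
\begin{equation}\label{ideal}
\text{the $k$-th blocks of an ideal of $\mathfrak G$ are all zero or are dense in $\KK(V_k)$.}
\end{equation}

\step{2}{Elements with finitely many blocks.}
Fix $k\ge1$. For iterated commutators $X_1,\dots,X_{11}$, form
\[
\sum_{\pi\in S_{10}}\operatorname{sign}(\pi)\ad X_{\pi(1)}\cdots\ad X_{\pi(10)}X_{11}.
\]
Its symbol of order $0$ is alternating in ten $3\times3$ matrices, so it vanishes. The operator is therefore compact on $V$. On the other hand, this multilinear expression is not identically zero on $\KK(V_k)$: for the matrix units $X_i=E_{i,i+1}$ it equals $E_{1,12}$.

By \eqref{ideal}, the compact elements of $\mathfrak G$ have dense $k$-th blocks. Choose such an $X$ whose $k$-th block has an eigenvalue $\mu\ne0$, and choose $Y\in\mathfrak G$ whose $k$-th block does not commute with $P_\mu$. Lemma~\ref{L:comp}(a) gives $F\in\mathfrak G$ of finite rank with nonzero $k$-th block. Only finitely many blocks of $F$ are nonzero.

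\step{3}{Separating the blocks.}
In the variables $(v_1,v_2,\diver v)\in(H^1)^3$, the operator $T_1$ is triangular with diagonal $(RJR^{-1},\phi_1,\phi_1)$. The operator $J$ is similar to a self-adjoint one on $L^2$, and $[R^{-1/2},J]$ is bounded there. So each diagonal entry has spectrum in $[-1,1]$ on $H^1$, and its group grows at most linearly. It follows that $e^{itT_1}$ grows at most polynomially on $\XX$. By \eqref{squire}, the spectrum of $T_1$ on $\XX$ is exactly $[-1,1]$. Thus $\ad\LL_1$ has spectrum $i[-2\kappa_l,2\kappa_l]$ on $\KK(V_l)$.

Let $l\ge k$ be the index of the last nonzero block of $F$. Let $\mathfrak I$ be the closed ideal of elements of $\mathfrak G$ whose blocks beyond $l$ vanish. Take a Schwartz function $\varphi$ such that $\int\varphi(t)e^{its}\,\mathrm dt$ equals $1$ for $s$ near $2\kappa_l$ and $0$ for $s$ near $[-2\kappa_{l-1},2\kappa_{l-1}]$. The map
\[
X\mapsto\int\varphi(t)\,e^{t\LL_1}Xe^{-t\LL_1}\,\mathrm dt
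\]
preserves $\mathfrak I$. The support of this smooth functional calculus is the spectrum. So the map kills the blocks below $l$ and is not zero on $\KK(V_l)$.

By \eqref{ideal} applied to $\mathfrak I$, we obtain a nonzero element of $\mathfrak G$ supported on the block $l$ alone. By \eqref{ideal} again, $\mathfrak G$ contains every compact operator supported on that block. Subtract the $l$-th block from $F$ and repeat. After finitely many rounds, $\mathfrak G$ contains every compact operator supported on the block $k$.

Among these, the operators preserving $V_k^\R$ belong to $\mathfrak g$. Products of their exponentials act transitively on the nonzero vectors of $V_k^\R$, and on its linearly independent pairs. Taking closures, we can replace $u^{[k]}$ by any $w^{[k]}$ with $\Lambda_k(w)\subset\Lambda_k(u)$, leaving the other blocks unchanged. We do this for $1\le k\le N$ and let $N\to\infty$. \qed

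\subsubsection{Proof of Lemma~\ref{L:C}}
We now use the nonlinear term.

\step{1}{A quadratic move.}
Let $u\in V$, and let $\zeta\in V$ be a trigonometric polynomial with $\zeta^{[0]}=0$ and $\Lambda_k(\zeta)\subset\Lambda_k(u)$ for all $k\ne0$. Put
\[
\Lambda_k^*=\Lambda_k(u)+\{\ell(B(\zeta)^{[k]})\mid\ell\text{ real},\ \ell(\zeta^{[k]})=0\}.
\]
We claim that
\begin{equation}\label{quad}
u\leadsto w\quad\text{whenever}\quad w^{[0]}=u^{[0]}-B(\zeta)^{[0]}\ \text{ and }\ \Lambda_k(w)\subset\Lambda_k^*\ \text{ for all }k\ne0 .
\end{equation}
By Lemma~\ref{L:B} we may assume that $\tilde u$ shares no Fourier mode with $\zeta$ or $B(\zeta)$. The same lemma gives $u\leadsto u+\delta^{-1/2}\zeta$. By Lemma~\ref{L:moves}(b), after a time $\delta$ this state becomes
\[
u_\delta=u+\delta^{-1/2}\zeta-B(\zeta)+o(1).
\]
Testing with real functionals that vanish on $\zeta^{[k]}$, we see that every point of $\Lambda_k^*$ is a limit of points of $\Lambda_k(u_\delta)$ as $\delta\to0$. So each $w$ in \eqref{quad} with finitely many harmonics is a limit of states $w_\delta$ with $u_\delta\leadsto w_\delta$, by Lemma~\ref{L:B}. The claim follows by closedness.

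\step{2}{Generating the nonzero harmonics.}
Let $k$, $l$, and $k+l$ be nonzero. Using \eqref{harm}, take $y\in V_k$ with $v=(\sin a_1x_1,0)$ and $y'\in V_l$ with $v=(0,\sin a_2x_2)$. Apart from the factor $e^{i\kappa_{k+l}x_3}$, the field $(y\cdot\nabla)y'+(y'\cdot\nabla)y$ equals
\[
-\Bigl(a_2\frac{\kappa_k}{\kappa_l}\phi_2\sin a_1x_1,\ \ a_1\frac{\kappa_l}{\kappa_k}\phi_1\sin a_2x_2,\ \ i\frac{a_1a_2\kappa_{k+l}}{\kappa_k\kappa_l}\phi_1\phi_2\Bigr).
\]
If the field were a gradient, its first and third components would give $a_1^2=-\kappa_k^2$. Hence $\BB(y,y')\ne0$.

Multiply $y$ and $y'$ by constants so that they lie in $V_k^\R$ and $V_l^\R$. For $\alpha\in\Lambda_k(u)$ and $\alpha'\in\Lambda_l(u)$, take $\zeta=2\operatorname{Re}(\alpha y+\alpha'y')$. The part of $B(\zeta)^{[k+l]}$ with planar frequencies $(\pm a_1,\pm a_2)$ is $\alpha\alpha'\BB(y,y')$, and $\zeta$ has no such part. By \eqref{quad} we can therefore add $\alpha\alpha'$ to $\Lambda_{k+l}$ without decreasing any of the spaces $\Lambda_n$.

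Now let $u$ be asymmetric. Let $\Sigma$ be the subgroup of $\Z\times(\C^*/\R^*)$ generated by the pairs $(k,\R^*\alpha)$ with $0\ne\alpha\in\Lambda_k(u)$. This set of generators is closed under inversion. A sum of generators with nonzero first component can be ordered so that all partial sums have nonzero first component. So any finite number of elements of $\Sigma$ with nonzero first component can be added to the spaces $\Lambda_n$.

Since $u$ is primitive, $\Sigma$ projects onto $\Z$. If this projection were injective, $\Sigma$ would be generated by one pair $(1,\R^*e^{-i\kappa_1s/2})$, and $\rho_s$ would fix $\tilde u$ by \eqref{refl}. So every fibre of the projection has at least two points. Consequently, for each $N$ there is $u'$ with $u\leadsto u'$ and $\Lambda_k(u')=\C$ for $1\le k\le N$.

\step{3}{Generating the zero harmonic.}
Fix $k\ge1$. For $v\in\PP$, let $\zeta_v$ be the real part of \eqref{harm}. We claim that, for real $\xi\in V'$ independent of $x_3$,
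\begin{equation}\label{cone}
\langle B(\zeta_v),\xi\rangle\ge0\ \text{ for all }v\in\PP\quad\Longrightarrow\quad\xi\in\R e_3 .
\end{equation}
Writing $v=y+iw$ with real-valued $y$ and $w$, we have
\[
2B(\zeta_v)^{[0]}=\Pi\bigl(\diver(y\otimes y+w\otimes w),\ \kappa_k^{-1}\diver(w\diver y-y\diver w)\bigr).
\]
This vanishes when $v$ is a complex multiple of $\nabla(\cos ma_1x_1\cos na_2x_2)$ or of $\nabla^\perp(\sin ma_1x_1\sin na_2x_2)$. A nonnegative quadratic form that vanishes on a spanning set is zero. So equality holds in \eqref{cone} for all $v$, and we may polarize.

Write $(\xi_1,\xi_2)=\nabla^\perp\sum_{m,n\ge1}\chi_{mn}\sin ma_1x_1\sin na_2x_2$. The pair of fields $(\sin ma_1x_1,0)$ and $(0,\sin na_2x_2)$ gives
\[
(a_1^2m^2-a_2^2n^2)\chi_{mn}=0.
\]
The pair $(\sin a_1x_1,0)$ and $(\sin((m+1)a_1x_1)\cos na_2x_2,0)$ gives
\[
m\chi_{mn}=(m+2)\chi_{m+2,n}.
\]
By the first relation one of $\chi_{mn}$, $\chi_{m+2,n}$ vanishes, and by the second both do. So $\xi_1=\xi_2=0$.

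Taking $w=\phi_jy$ gives $\langle\phi_j'y_jy,\nabla\xi_3\rangle=0$. Polarize this in $y$ against $\nabla\phi_j$ and sum over $j$. We obtain
\[
(2\phi_1'^2+\phi_2'^2)\partial_1\xi_3=0,\qquad(\phi_1'^2+2\phi_2'^2)\partial_2\xi_3=0 .
\]
So $\xi_3$ is a constant plus a distribution supported at four points. The latter lies in $H^{-1}$ of the 2D torus, hence is zero. This proves \eqref{cone}.

By the Hahn--Banach theorem, finite sums of fields $-B(\zeta_v)^{[0]}$, with $k=1$, are dense among the zero-mean fields of $V$ that do not depend on $x_3$. We start from $u'$ and apply \eqref{quad} repeatedly, then Lemma~\ref{L:B}. This gives $u\leadsto w$ for each $w$ with $\langle w\rangle=\langle u\rangle$ and with no harmonic beyond $N$. Since $N$ is arbitrary, the lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{L:D}}
Let $\mathcal R$ be the set of states attainable from $u_0$ at times less than $T$. Suppose that it contains no asymmetric state.

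\step{1}{The solution with $\eta=0$ is primitive at arbitrarily small times.}
If $h$ does not depend on $x_3$, then $u_0$ is primitive by \eqref{cond}. Otherwise, only finitely many of the translations $\tau_{2L_3/p}$, with $p$ prime, fix $h$. By \eqref{cond} these do not fix $u(t)$ for small $t$. Each of the others fixes $u(t)$ only on a closed set of times with empty interior, by \eqref{NS}. Every nonprimitive field is fixed by some $\tau_{2L_3/p}$, so Baire's theorem gives the claim.

\step{2}{If $u\in\mathcal R$ is primitive, then a reflection fixes both $u-\langle u\rangle$ and $h-\langle h\rangle$.}
A unique $\rho_s$ fixes $\tilde u$. Write $y^-=\frac12(y-\rho_sy)$ for any field $y$, and put $f=(u^{[0]})^-$.

Continue the solution from $u$ with $\eta=0$. For a short time it stays primitive and in $\mathcal R$, so $\rho_{s(t)}\tilde u(t)=\tilde u(t)$ with $s(t)$ continuous. By \eqref{refl}, $s(t)$ is determined by the phase of a nonzero Fourier coefficient, so it is $C^1$. Differentiating in $V'$ and using \eqref{NS}, we get
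\begin{equation}\label{tang}
\BB(f,\tilde u)+\tilde h^-\in\R\,\partial_3u .
\end{equation}
By continuity, \eqref{tang} holds at every primitive point of the closure of $\mathcal R$. By Lemma~\ref{L:B} it thus holds, with the same $s$ and $f$, for every $w$ such that $w^{[0]}=u^{[0]}$ and $\Lambda_k(w)=\Lambda_k(u)$ for all $k\ne0$.

Comparing $\tilde w$ with $2\tilde w$, we see that both $\tilde h^-$ and $\BB(f,\tilde w)$ lie in $\R\,\partial_3w$. As $w$ varies, the first inclusion gives $\tilde h^-=0$. The second shows that $\BB(f,\cdot)$ is a real multiple of $\partial_3$ on any $V_k$, $k\ge1$, with $u^{[k]}\ne0$. For such a $k$,
\[
\langle B(\zeta_v),f\rangle=-\langle\BB(f,\zeta_v),\zeta_v\rangle=0\qquad\text{for all }v\in\PP .
\]
By \eqref{cone}, $f$ is constant. This means that $\rho_s$ fixes $u-\langle u\rangle$.

The same holds along the continued solution. All reflections act alike on $V_0$, so the zero harmonic of \eqref{NS} shows that $(h^{[0]})^-$ is constant. Together with $\tilde h^-=0$, this says that $\rho_s$ fixes $h-\langle h\rangle$.

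\medskip
Apply Step 2 at a sequence of times from Step 1 tending to zero. A subsequence of the resulting reflections converges to a reflection that fixes $u_0-\langle u_0\rangle$ and $h-\langle h\rangle$. This contradicts \eqref{cond}. \qed

\section{Final remarks}
Primitive forces form an open dense subset of $H$. For each of them, Theorem~\ref{T:three} gives the approximate controllability considered in \cite{Ph}, with three scalar controls. When $h=0$, Theorem~\ref{T:two} applies to an open dense set of initial states, although a solution starting from rest never leaves $\linspan\{Z_1,Z_2\}$. A saturating set, by contrast, works for all data.

We have assumed that $h$ is stationary, and the proof uses the rectangular cross-section in an essential way. It gives no bound on the size of the controls. We do not claim that two is the least possible number of modes: we do not know whether a single shear mode suffices for generic data.

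\begin{thebibliography}{99}
\bibitem{AS05} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.
\bibitem{AS06} A. A. Agrachev and A. V. Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. \textbf{265} (2006), 673--697.
\bibitem{BS} A. A. Baranov and H. Strade, \emph{Finitary Lie algebras}, J. Algebra \textbf{254} (2002), 173--211.
\bibitem{BP} K. Beauchard and E. Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, preprint, 2024.
\bibitem{BPS} J. Bedrossian and S. Punshon-Smith, \emph{Chaos in stochastic 2d Galerkin--Navier--Stokes}, arXiv:2106.13748.
\bibitem{BDP} R. Buffe, A. Duca, and H. Parada, \emph{Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces}, arXiv:2612.24546.
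\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog, and J. C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE \textbf{4} (2018).
\bibitem{HLZ} F. Huang, Z. Liu, and Y. Zhuo, \emph{Global controllability of the Navier--Stokes equations with no-slip walls}, arXiv:2612.21185.
\bibitem{JK} V. Jurdjevic and I. Kupka, \emph{Polynomial control systems}, Math. Ann. \textbf{272} (1985), 361--368.
\bibitem{LZ} J.-L. Lions and E. Zuazua, \emph{A generic uniqueness result for the Stokes system and its control theoretical consequences}, in Partial Differential Equations and Applications, Dekker, 1996, 221--235.
\bibitem{Ne} V. Nersesyan, \emph{Approximate controllability of Lagrangian trajectories of the 3D Navier--Stokes system by a finite-dimensional force}, arXiv:1403.5369.
\bibitem{Ph} D. Phan, \emph{Approximate controllability for Navier--Stokes equations in 3D Cylinders under Lions boundary conditions by an explicit saturating set}, arXiv:1810.04799.
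\bibitem{PR} D. Phan and S. S. Rodrigues, \emph{Approximate controllability for Navier--Stokes equations in 3D rectangles under Lions boundary conditions}, arXiv:1712.04900.
\bibitem{Sh} A. Shirikyan, \emph{Approximate controllability of three-dimensional Navier--Stokes equations}, Comm. Math. Phys. \textbf{266} (2006), 123--151.
\bibitem{ST} V. S. Shulman and Yu. V. Turovskii, \emph{Joint spectral radius, operator semigroups, and a problem of W. Wojty\'nski}, J. Funct. Anal. \textbf{177} (2000), 383--441.
\bibitem{Te} G. Teschl, \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}, Amer. Math. Soc., 2000.
\end{thebibliography}

\end{document}
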